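\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ras}{\mathfrak{s}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Knotted bridges of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic bridge that returns to its initial state draws a closed curve in state space. We ask whether this curve is knotted, for controllable time-invariant linear systems with three states. With one or two noise inputs the curve is almost surely simple, and its wild points are precisely the controlled equilibria that it visits. With two inputs these points form a Cantor set. With one input the knot is wild if it is pinned at a controlled equilibrium; otherwise it is tame, and every tame knot type has positive probability. In this last case, if the system matrix has no eigenvalue on the imaginary axis, the Rasmussen invariant of the bridge of duration $T$, divided by $T^{3/2}$, has a nondegenerate Gaussian limit as $T\to\infty$. Such bridges are therefore knotted, chiral and not slice with probability tending to one.
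\end{abstract}

\section{Introduction}

Random closed curves have long served as models of ring polymers, and the first thing one asks of such a curve is whether it is knotted. The obvious continuous model, the Brownian bridge in $\R^3$, has no knot type. It intersects itself \cite{DEK}, although, as Kendall showed, it runs through knotted tubes of every type \cite{Kendall}. Random knots are therefore usually built from polygons, diagrams or smoothed curves; see the survey \cite{EvenZohar}, and also \cite{Dorogovtsev}.

Inertia provides a smoothing of its own. Chen and Georgiou \cite{CG} studied the linear stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
d\xi(t)=A\xi(t)dt+B\,dw(t)
\end{equation}
with the whole state prescribed at both ends of an interval, and showed that minimum-energy feedback generates the conditioned process. Their phase plots of a pinned inertial particle are closed loops in the plane. With one more state the loop lies in $\R^3$, and we are led to ask whether the bridge is then a knot, and of what kind.

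Herein we answer this for constant controllable pairs $(A,B)$ with three states. The answer depends on the number $m$ of noise inputs and on the set of controlled equilibria
\[
\cE=\{z\in\R^3:\ Az\in\operatorname{range}B\},
\]
that is, the states at which a constant input can hold the system. For $m=3$ the bridge intersects itself. For $m\le2$ it is almost surely a knot, and this knot is wild exactly where it meets $\cE$ (Theorem~\ref{thm:wild}). It is tame only when $m=1$ and the pinned state is outside $\cE$, and then all tame knot types occur (Proposition~\ref{prop:all}). If, in addition, $A$ has no eigenvalue on the imaginary axis, the Rasmussen invariant obeys a central limit theorem on the scale $T^{3/2}$, where $T$ is the duration of the bridge (Theorem~\ref{thm:clt}).

We draw on several earlier ideas. Knotted tubes along a diffusion path come from \cite{Kendall}. The absence of double points is known for a different class of degenerate diffusions in $\R^3$, which includes Brownian motion on the Heisenberg group \cite{CMLG}. Curves $(f,\dot f,\ddot f)$ with $f$ smooth and periodic are the holonomic knots of Vassiliev \cite{Vassiliev}, and the single-input bridge is a random, nonsmooth curve of this form. The comparison of the Rasmussen invariant of a long orbit with its writhe is due to Baader \cite{Baader}, who built on \cite{GG} and obtained a limit on the scale $T^2$ for deterministic flows. For our bridges the term of order $T^2$ cancels, and we determine the fluctuation that remains. Gaussian limits are known for quasimorphisms along random walks on a fixed group, such as a braid group \cite{BH}, and for signatures of two-bridge knots \cite{Baker}. Here the number of strands grows with $T$. We are not aware of earlier work on the knot type of a diffusion bridge.

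We first show that the bridge is a simple curve and locate its wild points. We then treat the tame case and long time intervals, and close with examples.

\section{The bridge as a closed curve}

Throughout, $\xi(t)\in\R^3$, the pair $(A,B)$ is constant and controllable, $B$ is $3\times m$ of rank $m$, and $w$ is a standard Wiener process. A prime denotes transposition. Unless stated otherwise, the bridge is \eqref{eq:sde} conditioned on
\[
\xi(0)=\xi(T)=\xi_0,
\]
and $K=\xi([0,T])$. We call the unconditioned solution the free process.

\subsection{Statistics of the bridge}

The free process has a positive Gaussian transition density $p_t(z,\tilde z)$ with covariance $P(t)=\int_0^te^{A\tau}BB'e^{A'\tau}d\tau$. The bridge from $\xi_0$ to any $\xi_1$ is a Gaussian process whose second order statistics do not depend on the end-points \cite{CG}. At time $t\in(0,T)$ its mean and covariance are
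\begin{subequations}\label{eq:stats}
\begin{gather}
e^{At}\xi_0+P(t)e^{A'(T-t)}P(T)^{-1}(\xi_1-e^{AT}\xi_0),\label{eq:mean}\\
\big(P(t)^{-1}+e^{A'(T-t)}P(T-t)^{-1}e^{A(T-t)}\big)^{-1}.\label{eq:cov}
\end{gather}
\end{subequations}
We use three standard facts.
\begin{itemize}
\item[(a)] The values at finitely many distinct times in $(0,T)$ have a nondegenerate joint Gaussian law.
\item[(b)] For $r<T$, the bridge and the free process have equivalent laws on $[0,r]$. For $r<T/2$, the pair $(\xi(t),\xi(T-t))_{0\le t\le r}$ has density
\begin{equation}\label{eq:ends}
e^{-r\tr A}\,p_{T-2r}(\xi(r),\xi(T-r))/p_T(\xi_0,\xi_0)
\end{equation}
with respect to two independent free processes started at $\xi_0$, one for $(A,B)$ and one for $(-A,B)$.
\item[(c)] For arbitrary end-points, the bridge gives positive probability to every uniform neighborhood of a smooth solution of $\dot\gamma=A\gamma+Bu$ with those end-points.
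\end{itemize}
Facts (a) and (b) follow from the Markov property, since $e^{t\tr A}p_t(\tilde z,z)$ is the transition density from $z$ to $\tilde z$ for $(-A,B)$. Fact (c) holds because $\gamma$ differs from the mean by an element of the Cameron--Martin space.

If $m=3$, then by (b) and Girsanov's theorem the bridge is equivalent on $[0,T/2]$ to an affine image of Brownian motion. It therefore has double points \cite{DEK}. From now on $m\le2$.

\subsection{Normal forms}

There are positively oriented linear coordinates $\xi=(x,v,a)$ in which, after an orthogonal change of $w$, the system reads
\begin{subequations}\label{eq:normal}
\begin{align}
m=1:&\quad dx=v\,dt,\quad dv=a\,dt,\quad da=\ell(\xi)dt+dw,\label{eq:one}\\
m=2:&\quad dx=v\,dt,\quad dv=\ell_1(\xi)dt+dw_1,\quad da=\ell_2(\xi)dt+dw_2,\label{eq:two}
\end{align}
\end{subequations}
with $\ell,\ell_1,\ell_2$ linear. The first is the companion form. For the second, take a nonzero row vector $x$ with $xB=0$ and put $v=xA$. Controllability gives $vB\ne0$. Scale $x$ and choose $a$ so that $vB$ and $aB$ are orthonormal. In both cases a change of sign of all coordinates corrects the orientation. The set $\cE$ is the line $\{v=a=0\}$ for $m=1$ and the plane $\{v=0\}$ for $m=2$.

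The \emph{model process} is the free process with $\ell=0$, respectively $\ell_1=\ell_2=0$. By Girsanov's theorem it is equivalent to the free process on bounded intervals. Its dynamics are invariant under $z\mapsto-z$ and under translations by $\cE$.

\subsection{Absence of double points}

We recall a standard covering argument.

\begin{lemma}\label{lem:cover}
Let $F=(F_1,\dots,F_d)$ be a random field on an open subset of $\R^k$. Suppose that $F(\theta)$ has a bounded density, locally uniformly in $\theta$, and that each $F_i$ is locally H\"older of every order less than $\alpha_i$. If $\sum\alpha_i>k$, then almost surely $F$ has no zero.
\end{lemma}

\begin{IEEEproof}
Take $\beta_i<\alpha_i$ with $\sum\beta_i>k$ and divide a compact cube into cells of side $\delta$. On the event that the H\"older constants are below a given bound, a zero in a cell forces $F_i=O(\delta^{\beta_i})$ at its center. The probability that this happens in some cell is $O(\delta^{\sum\beta_i-k})$, which tends to zero.
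\end{IEEEproof}

A \emph{crossing} is a pair of distinct times $s,t\in[0,T)$ with $(x,v)(s)=(x,v)(t)$.

\begin{prop}\label{prop:simple}
For $m\le2$, the bridge is almost surely injective on $[0,T)$. For $m=1$, moreover, almost surely $\xi(t)\notin\cE$ for $0<t<T$, the plane curve $(x,v)$ has no triple point, and $v(s)\big(a(s)-a(t)\big)\ne0$ at every crossing.
\end{prop}

\begin{IEEEproof}
Write $[x]=x(s)-x(t)$, and similarly for $v$ and $a$. By (a), Lemma~\ref{lem:cover} applies to the fields below, with distinct times in $(0,T)$.

Let $m=1$. The exponents of $x,v,a$ are $1,1,\frac12$. With $k=1$ we exclude zeros of $(v,a)(t)$ and of $(x,v)(t)-(x,v)(0)$. With $k=2$ we exclude zeros of $([x],[v],[a])$ and of $([x],[v],v(s))$. A triple point is excluded because $4>3$.

Let $m=2$. The exponents are now $1,\frac12,\frac12$. We exclude zeros of $\xi(t)-\xi_0$ and of $([x],v(s),v(t),[a])$. There remain double points with $v\ne0$, for which the exponents sum to exactly $2$. By symmetry we treat $v>0$.

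Start the model process at a point with $v>\epsilon>0$. For $r\in\R$, let $\tau(r)$ be the first time at which $x\ge r$ or $v=\epsilon$. These stopping times are continuous and nondecreasing in $r$, because $\dot x\ge\epsilon$ until $v$ reaches $\epsilon$. Since $v+ia$ is a complex Brownian motion,
\[
\zeta(r)=(v+ia)(\tau(r))
\]
is a conformal martingale. Define $\tilde\zeta$ in the same way from an independent copy with a different initial value of $(v,a)$. In the joint filtration, $\zeta-\tilde\zeta$ is a conformal martingale with a nonzero initial value. It is a time change of planar Brownian motion and never vanishes \cite[Ch.~V, \S2]{RY}. A common point of the two stopped paths, with first coordinate $r$, would give $\zeta(r)=\tilde\zeta(r)$. Letting $\epsilon\to0$, the two paths are disjoint as long as their $v$ components stay positive.

A double point of the bridge with $v>0$ would lie on two arcs along which $v>0$, parametrized by disjoint closed rational intervals in $(0,T)$. By (b) and the Markov property, the joint law of the arcs on two such intervals is absolutely continuous with respect to two independent model processes with Lebesgue-distributed initial points. Hence this event has probability zero.
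\end{IEEEproof}

\section{Wild points of the bridge}

A knot is \emph{tame} if a homeomorphism of $\R^3$ takes it to a polygon, and \emph{wild} otherwise. A point of $K$ is tame if it has a neighborhood $\Omega$ such that the pair $(\Omega,\Omega\cap K)$ is homeomorphic to $\R^3$ with a straight line. The remaining points are wild. They form a closed set, which is empty for a tame knot.

We use Vassiliev's theorem \cite{Vassiliev} that every tame knot type is represented by a smooth embedded curve
\begin{equation}\label{eq:holonomic}
\gamma=(f,\dot f,\ddot f),\qquad f\text{ smooth and periodic}.
\end{equation}
After a small perturbation we may assume that $f$ has nondegenerate critical points with distinct values, and that the only multiple points of $(f,\dot f)$ are transversal double points. Any curve of the form $(f,\dot f,\ddot f)$ is a controlled trajectory of both systems in \eqref{eq:normal}.

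\subsection{Knotted tubes}

From a closed box in $\R^3$ drill out a tame tube that joins two disjoint discs on its boundary, and let $X$ be the closure of what remains. Let $\Delta$ be one of the two discs. We call $G=(X,\Delta)$ a \emph{gate} for a nontrivial tame knot $J$ if $X$ is homeomorphic to the exterior of $J$, while $\Delta$ lies in a plane $x=\text{const}$ and is disjoint from $\{v=0\}$. A path with $\dot x=v$ \emph{threads} $G$ if it avoids $X$ and meets $\Delta$. Such a path crosses the interior of $\Delta$, always in the same direction. In particular, on a compact time interval threading is preserved by uniformly small perturbations.

\begin{lemma}\label{lem:gate}
If $K$ threads a gate $(X,\Delta)$, then $\pi_1(X)\to\pi_1(\R^3\setminus K)$ is injective. A point of $K$ is wild if each of its neighborhoods contains a threaded gate.
\end{lemma}

\begin{IEEEproof}
The set $V=S^3\setminus\operatorname{int}X$ is a solid torus that contains $K$ and has $\Delta$ as a meridian disc. All passages through $\Delta$ have the same sign, so $\partial\Delta$ has nonzero linking number with $K$. A loop in $\partial X$ that is contractible in $V\setminus K$ is contractible in $V$, hence is a power of $\partial\Delta$. The linking number shows that this power is zero. Thus $\pi_1(\partial X)=\mathbb Z^2$ injects into $\pi_1(V\setminus K)$. It also injects into $\pi_1(X)$, since $J$ is nontrivial \cite[Ch.~4]{Rolfsen}. By van Kampen's theorem, $\pi_1(S^3\setminus K)$ is the amalgamated product of these two groups, and the first claim follows.

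If $X$ lay in a neighborhood $\Omega$ as in the definition of a tame point, the injection would factor through $\pi_1(\Omega\setminus K)=\mathbb Z$. This is impossible.
\end{IEEEproof}

\begin{lemma}\label{lem:thread}
Let $J$ be a nontrivial tame knot, and run the model process from $0$ for all $t\ge0$. Almost surely it tends to infinity and never returns to $0$. There are a box $D=[-R,c]\times[-R,R]^2$ with $c<0$, and a gate $G$ for $J$ cut from $D$, such that the process threads $G$ with positive probability and avoids $D$ with positive probability.
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:cover} excludes a return to $0$. By the strong Markov property, a given compact set is visited during $[k-1,k]$ with probability at most $2\Pr\{|\xi(k)|\le C\}$, for a constant $C$. This is $O(k^{-5/2})$ by scaling, so the process tends to infinity by the Borel--Cantelli lemma.

Represent $J$ by \eqref{eq:holonomic}, with period $\theta$, and arrange that $\max f=f(0)=0$. Take $c<0$ above all other critical values of $f$, and take $R$ large. The part of $\gamma$ outside $D$ is a single arc on which $x$ has one critical point, so this arc is unknotted. Drilling a thin tube around $\gamma\cap D$ therefore leaves the exterior of $J$. The tube ends in the face $x=c$, away from $\{v=0\}$, and we obtain a gate $G$.

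For large $t_0$ the process avoids $D\cup(-D)$ from time $t_0$ on with positive probability. By symmetry we may also require $x(t_0)>0$. Hence there is a set $\mathcal Z\subset\{x>0\}$ of positive Lebesgue measure such that, from each $z\in\mathcal Z$, the process avoids $D$ forever with positive probability.

For $z\in\mathcal Z$ choose a smooth $f_z$ on $[0,\theta+2]$ that equals $f(t-1)$ on $[1,\theta+1]$, exceeds $c$ elsewhere, and is such that $(f_z,\dot f_z,\ddot f_z)$ runs from $0$ to $z$. This curve threads $G$. By (c), so does the model bridge from $0$ to $z$, with positive probability. Integrating over $\mathcal Z$ and using the Markov property, we find that the whole process threads $G$ with positive probability. For the last claim, choose $f_z>c$ throughout.
\end{IEEEproof}

\subsection{Location of the wild points}

\begin{thm}\label{thm:wild}
Let $m\le2$, $T>0$ and $\xi_0\in\R^3$. Almost surely $K$ is a simple closed curve whose set of wild points is $K\cap\cE$. This set is
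\begin{itemize}
\item[i)] empty, if $m=1$ and $\xi_0\notin\cE$;
\item[ii)] the single point $\xi_0$, if $m=1$ and $\xi_0\in\cE$;
\item[iii)] a Cantor set, if $m=2$.
\end{itemize}
In cases ii) and iii), $\pi_1(\R^3\setminus K)$ almost surely contains a copy of the group of every tame knot.
\end{thm}

\begin{IEEEproof}
Regard time as a point of the circle $\R/T\mathbb Z$. If $\xi(t)\notin\cE$, then one coordinate is strictly monotone near $t$: it is $x$ if $v(t)\ne0$, and otherwise $m=1$ and it is $v$. A short arc around $\xi(t)$ is thus the graph of a continuous function of that coordinate. Subtracting this function is a homeomorphism that straightens the arc. By Proposition~\ref{prop:simple} the rest of $K$ stays away from $\xi(t)$, so the point is tame.

For $m=1$ the description of $K\cap\cE$ is in Proposition~\ref{prop:simple}. For $m=2$, the identity $\int_0^Tv\,dt=0$ forces a zero of $v$ in $(0,T)$. By (b), the zero set of $v$, like that of Brownian motion, contains no interval and no isolated point. It is therefore a Cantor set, and so is $K\cap\cE$.

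It remains to find small gates near $K\cap\cE$. Fix $J$, take $D$ and $G$ from Lemma~\ref{lem:thread}, and put
\[
\Lambda=\diag(2^{-5},2^{-3},2^{-1})\ \text{ if }m=1,\qquad
\Lambda=\diag(2^{-3},2^{-1},2^{-1})\ \text{ if }m=2.
\]
The map $\xi(\cdot)\mapsto\Lambda^{-1}\xi(\cdot/4)$ preserves the law of the model process started at $0$. It is ergodic, since it is induced by Brownian scaling. By Lemma~\ref{lem:thread} and the ergodic theorem, the model process almost surely threads $\Lambda^kG$ for infinitely many $k\ge1$. The same is true of its restriction to any interval $[0,r]$, because the path after time $r$ stays away from $0$.

Consider case ii). The model process for $(-A,B)$ is the image of the model process under $v\mapsto-v$, and this reflection preserves $D$. Hence it too avoids $D$ with positive probability. Apply the ergodic theorem to an independent pair of model processes, for $(A,B)$ and $(-A,B)$, which is driven by a two-dimensional Brownian motion. For infinitely many $k$, the first threads $\Lambda^kG$ and the second avoids $\Lambda^kD$. By (b), this holds for the two ends $\xi([0,T/3])$ and $\xi([2T/3,T])$ of the bridge, after translation by $\xi_0$. The middle third stays away from $\xi_0$. Thus $K$ threads $\xi_0+\Lambda^kG$ for infinitely many $k$, and $\xi_0$ is wild by Lemma~\ref{lem:gate}.

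Consider case iii), first for the model process started at $\xi_0$. For rational $q>0$ we have $v(q)\neq0$ almost surely. Let $\tau_q$ be the first zero of $v$ after $q$, and set
\[
G_k=\xi(\tau_q)-(\sgn v(q))\,\Lambda^kG .
\]
The arc $\xi([q,\tau_q])$ misses every $G_k$, because the two lie on opposite sides of the plane $x=x(\tau_q)$. By the strong Markov property, almost surely $\xi([q,\tau_q+r])$ threads infinitely many $G_k$, for every $r>0$. By (b), this holds for the bridge whenever $\tau_q+r<T$. The rest of $K$ stays away from $\xi(\tau_q)$, so this point is wild. The times $\tau_q<T$ are dense in the zero set of $v$, and the wild set is closed. Hence every point of $K\cap\cE$ is wild.

In both cases $K$ almost surely threads a gate for $J$. There are countably many tame knot types, so the last assertion follows from Lemma~\ref{lem:gate}.
\end{IEEEproof}

\section{Bridge pinned away from equilibrium}

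Let $m=1$ and $\xi_0\notin\cE$. By Proposition~\ref{prop:simple}, $(x,v)$ is a closed $C^1$ immersed curve, with tangent vector $(v,a)$. Its multiple points are transversal double points, and so they are finite in number. Together with the order of the heights $a$ at each crossing, it is a knot diagram of $K$.

Two continuous heights with the same order at the crossings are related by a homeomorphism of $\R^3$ that is increasing on each vertical line. Indeed, such maps exist locally and can be patched by a partition of unity. We may thus replace $a$ by a $C^1$ height. It follows that $K$ is tame \cite[App.~I]{CF} and that the diagram determines its type.

\begin{prop}\label{prop:all}
Let $m=1$, $T>0$ and $\xi_0\notin\cE$. Then $K$ is almost surely tame, and it has any prescribed tame knot type with positive probability.
\end{prop}

\begin{IEEEproof}
Represent the type by \eqref{eq:holonomic}. A rescaling of time acts on $\gamma$ by a positive diagonal matrix, so we may take the period to be $T$. Replacing $f$ by $\phi\circ f$, for an increasing diffeomorphism $\phi$ of $\R$, acts by the orientation-preserving diffeomorphism
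\[
(x,v,a)\mapsto(\phi(x),\ \phi_x v,\ \phi_x a+\phi_{xx}v^2),
\]
which keeps the diagram regular. These maps act transitively on each of the sets
\[
\{v>0\},\quad\{v<0\},\quad\{v=0,\ a>0\},\quad\{v=0,\ a<0\}.
\]
The four sets cover $\R^3\setminus\cE$, and $\gamma$ meets each of them. After a shift of time we may therefore assume that $\gamma(0)=\xi_0$. If the bridge is uniformly close to $\gamma$, then $(x,v)$ is $C^1$-close to $(f,\dot f)$, and the two knots have the same diagram. By (c) this has positive probability.
\end{IEEEproof}

The knot becomes complicated as the pinned state approaches an equilibrium.

\begin{cor}\label{cor:near}
Let $m=1$, and fix $T$, a point $\xi_*\in\cE$ and a nontrivial tame knot $J$. As $\xi_0\to\xi_*$, the group $\pi_1(\R^3\setminus K)$ contains the group of $J$ with probability tending to one.
\end{cor}

\begin{IEEEproof}
By \eqref{eq:mean}, the bridge pinned at $\xi_0$ is the bridge pinned at $\xi_*$ plus a deterministic path that tends to zero uniformly. The bridge pinned at $\xi_*$ almost surely threads one of the gates $\xi_*+\Lambda^kG$, and threading survives small perturbations. Now apply Lemma~\ref{lem:gate}.
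\end{IEEEproof}

\section{Bridge over a long time interval}

In this section $m=1$, the state $\xi_0\notin\cE$ is fixed, and $A$ has no eigenvalue on the imaginary axis. We write $K_T$ for $K$ and take $T$ large. Constants $c,C>0$ do not depend on $T$, and $O_P$, $o_P$ denote orders in probability.

The Riccati equation $A'\Pi+\Pi A=\Pi BB'\Pi$ has a symmetric solution for which $A-BB'\Pi$ is Hurwitz \cite[Ch.~13]{ZDG}. By It\^o's formula, the Girsanov density for this change of drift is
\[
\exp\tfrac12\big(\xi(0)'\Pi\xi(0)-\xi(T)'\Pi\xi(T)+TB'\Pi B\big).
\]
It depends only on the end-points, so the two systems have the same bridges. The form \eqref{eq:one} is also preserved. We therefore replace $A$ by $A-BB'\Pi$ and assume that $A$ is Hurwitz. Let $\eta$ be the stationary solution of \eqref{eq:sde} and $\rho$ the density of $\eta(0)$.

\subsection{Rasmussen invariant and crossings}

The Rasmussen invariant $\ras$ is an integer-valued invariant of smooth concordance. It changes sign under mirror reflection and satisfies $|\ras|\le2g_4$, where $g_4$ is the smooth slice genus \cite{Rasmussen}. For any diagram of a knot,
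\[
|\ras-\text{writhe}|\le(\text{number of Seifert circles})-1;
\]
see \cite{Shumakovitch} and \cite[Eq.~(4)]{Baader}. The writhe is the sum of the signs of the crossings. The Seifert circles are the curves obtained by smoothing all crossings in accordance with the orientation.

At a crossing of our diagram the upper and lower strands have tangents $(v,a)$ and $(v,\tilde a)$ with $a>\tilde a$. Its sign is therefore $\sgn(v\tilde a-av)=-\sgn v$. Both strands move in the same $x$ direction, so every Seifert circle must contain a zero of $v$. Hence
\begin{equation}\label{eq:writhe}
|\ras(K_T)+W_T|\le N_T,\qquad W_T=\sum_{\text{crossings }s<t}\sgn v(s),
\end{equation}
where $N_T$ is the number of zeros of $v$.

\subsection{Statistics of the crossings}

Crossings are the zeros of $F(s,t)=(x,v)(s)-(x,v)(t)$, and the Jacobian determinant at a zero is $\mathcal J=v(s)(a(s)-a(t))$. We use Rice's formula \cite[Thms.~6.2 and~6.4]{AW}: if a Gaussian $C^1$ field $F$ has nondegenerate values and almost surely no degenerate zero, then its zeros have intensity
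\begin{equation}\label{eq:rice}
p_{F(s,t)}(0)\,E\{|\mathcal J|\mid F(s,t)=0\},
\end{equation}
where $p_{F(s,t)}$ is the density of $F(s,t)$. A weight attached to the zeros goes inside the conditional expectation. In each application, degenerate zeros are excluded as in Proposition~\ref{prop:simple}. A \emph{block} is the restriction of $\eta$ to a unit time interval.

\begin{lemma}\label{lem:moment}
The intensity of crossings of $\eta$ is bounded on $\{s\ne t\}$. Let $\nu$ be the number of crossings between two blocks that are either separated by at least one unit of time or taken from independent copies of $\eta$. Then $E\{\nu^{7/5}\}\le C$.
\end{lemma}

\begin{IEEEproof}
For $|s-t|\ge1$, the covariance of $(\eta(s),\eta(t))$ stays in a compact set of positive definite matrices. The joint density at $(z,\tilde z)$ is then at most
\begin{equation}\label{eq:gauss}
Ce^{-c(|z|^2+|\tilde z|^2)},
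\end{equation}
as it is for independent copies, and \eqref{eq:rice} is bounded.

For $0<\delta=t-s\le1$ we have $F=-\delta(\bar v,\bar a)$, where bars denote averages over $[s,t]$. The covariance of $(\bar v,\bar a)$ is continuous and nonsingular for $\delta\in[0,1]$, so $p_F(0)\le C\delta^{-2}$. When $F=0$, the value $v(s)$ equals $v(s)-\bar v+\frac\delta2\bar a$, and this variable has variance $O(\delta^3)$. The variance of $a(s)-a(t)$ is $O(\delta)$. Conditioning on $F=0$ keeps both variables centered and does not increase their variances. Thus \eqref{eq:rice} is again bounded.

For the second claim, divide the unit square of time pairs into $4^k$ half-open dyadic squares of side $\delta=2^{-k}$. Let $Z_k$ be the number of squares that contain at least two crossings. Subdividing such squares until none is left gives
\begin{equation}\label{eq:tree}
\nu\le1+3\sum_{k\ge0}Z_k .
\end{equation}
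Let $H$ be the sum of the H\"older norms of order $0.49$ of the two blocks. All its moments are finite, with bounds independent of the blocks.

Suppose that one square contains distinct crossings $(s_1,t_1)$ and $(s_2,t_2)$. The increments of $(x,v)$ from $s_1$ to $s_2$ and from $t_1$ to $t_2$ are equal. Hence the average tangent vectors over these two intervals are linearly dependent. They are within $CH\delta^{0.49}$ of the tangents at $s_1$ and $t_1$, and so $|\mathcal J|\le CH^2\delta^{0.49}$ at $(s_1,t_1)$. Outside an event of probability $O(\delta^3)$, this bound is at most $\epsilon=\delta^{0.48}$. By \eqref{eq:rice} and \eqref{eq:gauss}, the expected number of crossings with $|\mathcal J|\le\epsilon$ is at most
\[
C\epsilon^{1.9}\int|v(a-\tilde a)|^{-0.9}e^{-c(x^2+v^2+a^2+\tilde a^2)}\,dx\,dv\,da\,d\tilde a\le C\delta^{0.9}.
\]
Since $Z_k\le\delta^{-2}$, we obtain $E\{Z_k\}\le C\delta^{0.9}$ and
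\[
E\{Z_k^{7/5}\}\le\delta^{-4/5}E\{Z_k\}\le C2^{-k/10}.
\]
Minkowski's inequality, applied to \eqref{eq:tree}, gives the claim.
\end{IEEEproof}

Next we remove the effect of the pinning. Put
\[
L=\lceil\log^2T\rceil,\qquad n=\lfloor T\rfloor-2L,\qquad I=[L,L+n].
\]

\begin{lemma}\label{lem:ends}
The total variation distance between the laws of $\xi$ and $\eta$ on $I$ tends to zero. The bridge has $O_P(LT)$ crossings with at least one time outside $I$, and $N_T=O_P(T)$.
\end{lemma}

\begin{IEEEproof}
On $[r,T-\tilde r]$ the density of the bridge with respect to $\eta$ is
\[
\frac{p_r(\xi_0,\eta(r))}{\rho(\eta(r))}\cdot\frac{p_{\tilde r}(\eta(T-\tilde r),\xi_0)}{p_T(\xi_0,\xi_0)}.
\]
As $r,\tilde r\to\infty$ this tends to $1$ in probability. Its mean is $1$, so it also converges in mean, which is the first claim.

For $r=\tilde r=1$ the density is bounded uniformly in $T$, because $P(1)<P(\infty)$ and $p_T(\xi_0,\xi_0)\to\rho(\xi_0)$. By Lemma~\ref{lem:moment}, the crossings in question with both times in $[1,T-1]$ number $O(LT)$ in mean. By the one-dimensional Rice formula, $v$ has $O(T)$ zeros there in mean.

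Let $s\in[0,1]\cup[T-1,T]$ and $t\in[2,T-2]$. Given the path outside $(1,T-1)$, the remaining path is a bridge. By \eqref{eq:cov}, the conditional covariance of $\xi(t)$ is bounded below, and hence so is the covariance of $F(s,t)$. By \eqref{eq:stats}, all means and variances are bounded above. Thus \eqref{eq:rice} is bounded, and these pairs contribute $O(T)$ crossings in mean.

It remains to count the crossings and zeros within $[0,2]\cup[T-2,T]$. For $r=2$ the density \eqref{eq:ends} is bounded uniformly in $T\ge5$, and the reference law does not depend on $T$. Under that law the counts are almost surely finite, since they are so for the bridge with $T=5$. They are therefore $O_P(1)$.
\end{IEEEproof}

\subsection{The Gaussian limit}

The rate of signed crossings of a given arc with an independent stationary path will turn out to be
\begin{equation}\label{eq:g}
g(x,v,a)=v\int_\R|a-b|\,\rho(x,v,b)\,db .
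\end{equation}

\begin{lemma}\label{lem:clt}
The integrals $n^{-1/2}\int_0^ng(\eta(t))dt$ converge in law to $\mathcal N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2=2\int_0^\infty E\{g(\eta(0))\,g(\eta(t))\}\,dt\in(0,\infty).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $g$ is smooth and odd, and it grows at most linearly, as do all its derivatives. With $\xi^0$ the free process started at $0$, put
\[
\psi(z)=\int_0^\infty E\{g(e^{At}z+\xi^0(t))\}\,dt .
\]
The integrand vanishes at $z=0$, and each of its derivatives in $z$ is at most $Ce^{-ct}(1+|z|)$. Hence $\psi$ is smooth, its derivatives grow at most linearly, and $\mathcal L\psi=-g$ for the generator
\[
\mathcal L=v\partial_x+a\partial_v+\ell\,\partial_a+\tfrac12\partial_a^2 .
\]
By It\^o's formula,
\[
\int_0^ng(\eta)\,dt=\psi(\eta(0))-\psi(\eta(n))+\int_0^n\partial_a\psi(\eta)\,dw .
\]
The ergodic theorem and the martingale central limit theorem give a Gaussian limit with variance $\int(\partial_a\psi)^2\rho$. Since $\int\mathcal L(\psi^2)\rho=0$, this equals $2\int\psi g\rho$, which is \eqref{eq:sigma}.

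If the variance were zero, $\psi$ would not depend on $a$, and $g=-v\partial_x\psi-a\partial_v\psi$ would be affine in $a$. But $\partial_a^2g=2v\rho$.
\end{IEEEproof}

\begin{thm}\label{thm:clt}
Let $m=1$ and $\xi_0\notin\cE$, and suppose that $A$ has no eigenvalue on the imaginary axis. Then, as $T\to\infty$,
\[
T^{-3/2}\,\ras(K_T)\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in law}.
\]
The variance is positive and independent of $\xi_0$. It is given by \eqref{eq:g} and \eqref{eq:sigma}, for the stationary process with drift matrix $A-BB'\Pi$.
\end{thm}

\begin{IEEEproof}
Let $W$ be the sum of $\sgn v$ over the crossings of $\eta$ on $[0,n]$. By \eqref{eq:writhe} and Lemmas~\ref{lem:ends} and~\ref{lem:clt}, it suffices to prove that
\begin{equation}\label{eq:goal}
W=n\int_0^ng(\eta(t))\,dt+o_P(n^{3/2}).
\end{equation}
We use Hoeffding's decomposition, as is customary for U-statistics of mixing sequences \cite{Yoshihara}, after a truncation.

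Let $\eta_1,\dots,\eta_n$ be the consecutive blocks and $\mu$ their common law. Let $h(\gamma,\tilde\gamma)$ be the sum of $\sgn v$ over the crossings between two blocks. This kernel is symmetric, and $|h|\le\nu$. By the first part of Lemma~\ref{lem:moment},
\[
W=\sum_{j-i>L}h(\eta_i,\eta_j)+O_P(nL).
\]
For $\mu$-almost every $\gamma$, Rice's formula with $\gamma$ held fixed gives
\[
\bar h(\gamma):=\int h(\gamma,\tilde\gamma)\,\mu(d\tilde\gamma)=\int_0^1g(\gamma(s))\,ds .
\]

Put $M=n^{3/2}$ and $h_M=\max(-M,\min(h,M))$, and define $\bar h_M$ from $h_M$ as above. By Lemma~\ref{lem:moment}, both for separated and for independent blocks,
\begin{equation}\label{eq:trunc}
E\{|h-h_M|\}\le CM^{-2/5}=Cn^{-3/5},\qquad E\{h_M^2\}\le CM^{3/5}=Cn^{9/10}.
\end{equation}
The law $\mu$ is invariant under $\gamma\mapsto-\gamma$, and $h_M(-\gamma,-\tilde\gamma)=-h_M(\gamma,\tilde\gamma)$. Hence $\bar h_M$ has mean zero, and
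\[
h^0(\gamma,\tilde\gamma)=h_M(\gamma,\tilde\gamma)-\bar h_M(\gamma)-\bar h_M(\tilde\gamma)
\]
has zero integral in each variable. Moreover, $|h^0|\le3M$. Set $S=\sum_{j-i>L}h^0(\eta_i,\eta_j)$. By \eqref{eq:trunc},
\begin{align*}
W&=S+\sum_{j-i>L}\big(\bar h(\eta_i)+\bar h(\eta_j)\big)+O_P(n^{7/5})\\
&=S+n\int_0^ng(\eta(t))\,dt+O_P(n^{7/5}),
\end{align*}
because each index occurs in $n-O(L)$ pairs and $\bar h$ is integrable.

To bound $S$, note that $\iint|p_t(z,\tilde z)-\rho(\tilde z)|\rho(z)\,dz\,d\tilde z\le Ce^{-ct}$. By the Markov property, the parts of $\eta$ before and after a gap of length at least $L$ are within $Ce^{-cL}$ of being independent, in total variation. Using this at most three times, a block at distance at least $L$ from several others can be replaced by an independent copy, at a cost of the same order.

Now expand $E\{S^2\}$ into the terms $E\{h^0(\eta_i,\eta_j)h^0(\eta_k,\eta_l)\}$. If one index differs by more than $L$ from the other three, this replacement makes the expectation zero, so the term is $O(M^2e^{-cL})$. Otherwise each of $i$ and $j$ is within $L$ of $k$ or $l$. There are $O(n^2L^2)$ such terms, and each is $O(n^{9/10})$ by \eqref{eq:trunc} and the Cauchy--Schwarz inequality. Therefore
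\[
E\{S^2\}\le Cn^7e^{-cL}+Cn^{29/10}L^2=o(n^3),
\]
and \eqref{eq:goal} follows.
\end{IEEEproof}

The limit law has no atom, so the properties of $\ras$ recalled above give the following.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:clt}, the probability that $K_T$ lies in any fixed smooth concordance class tends to zero. For any function $\epsilon(T)\to0$, with probability tending to one $K_T$ is chiral and its smooth slice genus is at least $\epsilon(T)T^{3/2}$. The same lower bound then holds for its genus and its unknotting number.
\end{cor}

\section{Illustrative examples}

Consider first the triple integrator, \eqref{eq:one} with $\ell=0$, pinned at the origin on $[0,1]$. The construction in \cite{CG} gives the SDE
\[
d\xi(t)=\begin{bmatrix}0&1&0\\0&0&1\\-\frac{60}{(1-t)^3}&-\frac{36}{(1-t)^2}&-\frac{9}{1-t}\end{bmatrix}\xi(t)dt+\begin{bmatrix}0\\0\\1\end{bmatrix}dw(t),\qquad\xi(0)=0 .
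\]
By Theorem~\ref{thm:wild}, almost every solution is a wild knot whose only wild point is the origin. If the system is pinned instead at a state with nonzero velocity or acceleration, the knot is tame for every $T$. The matrix $\diag(T^{-5/2},T^{-3/2},T^{-1/2})$ takes this bridge to one of unit duration, pinned at a point that tends to $0$. By Corollary~\ref{cor:near}, it is nontrivially knotted with probability tending to one as $T\to\infty$, although Theorem~\ref{thm:clt} does not apply.

Next, consider a damped oscillator under a colored force,
\[
\ddot x=-\kappa x-\lambda\dot x+\varphi,\qquad d\varphi=-\beta\varphi\,dt+dw,\qquad\kappa,\lambda,\beta>0 .
\]
Its bridge is wild exactly when the pinned state has $\dot x=0$ and $\varphi=\kappa x$. For every other pinned state Theorem~\ref{thm:clt} applies.

Finally, take the phase loop $(x,v)$ of the Ornstein--Uhlenbeck bridge of \cite{CG} and lift it out of the plane by an independent scalar Brownian bridge. This is \eqref{eq:two} with $\ell_1=\ell_2=0$. Almost surely the lift removes every self-intersection of the phase plot, and the resulting knot is wild at precisely those instants when the velocity of the particle vanishes.

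\section{Conclusion}

For a controllable time-invariant linear system with three states and degenerate noise, the closed bridge is a random knot, and the controlled equilibria decide where it is wild. In the tame case, and without eigenvalues on the imaginary axis, its Rasmussen invariant is asymptotically Gaussian on the scale $T^{3/2}$. This gives only lower bounds for the genus and the slice genus, whose true orders we have not determined. We have also left aside time-varying systems, for which two strands passing through the same point may be driven in different directions.

\end{document}
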